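\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\renewcommand{\P}{\mathcal{P}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Z}{\mathbb{Z}}
\title{Tight Bounds on the Average Length of Huffman Codes\\ in Terms of the Anti-Uniform Code}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
When the anti-uniform code, with lengths $1,2,\dots,n-1,n-1$, is optimal for a source, its average length is known to be less than $(3+\sqrt5)/2$. In this paper we find what becomes of this bound when optimality is not assumed. Let $\Lambda(u)$ be the supremum of the binary Huffman average length over all finite sources on which the anti-uniform code has average length at most $u$. For $u\le 10/3$ the graph of $\Lambda$ is an explicit polygon with infinitely many vertices, which gives a sharp stability version of the known bound. For $u\ge 51/11$ it is given by a piecewise linear form of Kraft's equation. There it is approached by dyadic staircase distributions, and $\Lambda'$ is a continuous singular function. Between these ranges we have no closed formula, but a recursion gives $\Lambda$ with exponentially small error. The same function is the tight bound on the Huffman length in terms of the expected number of guesses.
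\end{abstract}

\section{Introduction}

Let $\P=(p_1,\dots,p_n)$ be a source with $n\ge2$ symbols and $p_1\ge\dots\ge p_n>0$. We write $L(\P)$ for the average length of its binary Huffman code \cite{huf} and $H(\P)$ for its entropy, with logarithms to base $2$. The \emph{anti-uniform code} has codeword lengths $1,2,\dots,n-1,n-1$. Its average length on $\P$ is
\begin{equation}
U(\P)=G(\P)-p_n,\qquad\text{where}\quad G(\P)=\sum_{i=1}^n i\,p_i
\end{equation}
is the expected number of guesses needed to find the symbol. Always $L\le U$, and the sources with $L=U$ are the \emph{anti-uniform Huffman} (AUH) sources.

Conditions for a source to be AUH are given in \cite{hum,esm,liu}, and the relation between such trees and the Fibonacci numbers is studied in \cite{vin}. Mohajer and Kakhbod \cite{mk} proved that an AUH source with $n$ symbols has $L\le(f_{n+3}-3)/f_{n+1}$, where $f_n$ is the $n$-th Fibonacci number. This bound is attained, and it increases with $n$ to
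\[
t^{-2}=\frac{3+\sqrt5}{2},\qquad t=\frac{\sqrt5-1}{2}.
\]
So the Huffman length can keep up with $U$ only as far as $t^{-2}$. We ask how closely it can follow $U$ after that point, that is, we ask for
\begin{equation}
\Lambda(u)=\sup\{L(\P):\ U(\P)\le u\},\qquad u\ge1,
\end{equation}
where all alphabet sizes are allowed.

The analogous question for entropy is classical. The geometric distribution maximizes $H$ for a given mean, so $H\le G\log G-(G-1)\log(G-1)$. This is the basis of Massey's guessing inequality \cite{mas} and of its refinement by Rioul \cite{rio}. Combined with $L<H+1$, or with Gallager's redundancy bound \cite{gal}, it gives $\Lambda$ up to an additive constant. The Golomb codes, which are optimal for geometric sources \cite{gol,gvv}, give lower bounds. As far as we know, the value of $\Lambda(u)$ has not been found for any $u>t^{-2}$.

In this paper we determine $\Lambda$ explicitly for $u\le10/3$ and for $u\ge51/11$. One consequence is that every source satisfies
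\begin{equation}\label{stab}
L\le\frac{3+\sqrt5}{2}+(\sqrt5-1)(U-L),
\end{equation}
and that neither constant can be lowered. Another is that for large means the geometric sources are not the most expensive ones to encode. Section \ref{secP} reduces the problem to the boundedness of a scalar recursion. Sections \ref{secF} and \ref{secS} treat the two explicit ranges. Section \ref{secI} gives a convergent approximation in the range between them, and shows that the restriction on the slope in Section \ref{secS} is needed. Section \ref{con} concludes.

\section{Preliminaries}\label{secP}

We describe $\Lambda$ through its supporting lines. For $0<\lambda\le1$ let
\[
A(\lambda)=\sup_\P\,\bigl[L(\P)-\lambda(U(\P)-1)\bigr].
\]
Deciding whether $A(\lambda)\le a$ is a question about the convex hull of the length vectors of code trees, which is studied for finite alphabets in \cite{nnm,kp}. As in \cite{lp}, we keep track of a tree by counting its intermediate nodes in order of depth. The root is counted as an intermediate node.

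Fix $\lambda$ and a real number $a$, and put
\[
w=1/\lambda,\qquad x_i=a+\lambda(i-1),\qquad X(k)=x_1+\dots+x_k,\qquad X(0)=0 .
\]
A pair $(s,s')$ of non-negative integers with $s'\in\{s-1,s\}$ is \emph{admissible for $r$} if $s<r\le s+s'+1$. Define $F(0)=0$ and, for $r\ge1$,
\begin{equation}\label{F}
F(r)=\max\bigl[s+s'+F(s)+F(s')-X(s+s'+1-r)\bigr],
\end{equation}
the maximum being over the admissible pairs. Since $X$ is quadratic, subtracting a quadratic makes this recursion translation invariant. Let
\begin{equation}\label{g}
g(r)=wF(r)-\frac{r^2}{2}-\Bigl(wa+\frac12-2w\Bigr)r+w^2-wa
\end{equation}
and $c(d,d')=(w-d)(w-d')$. Whenever $k=s+s'+1-r\ge0$, expanding both sides shows that
\begin{equation}\label{id}
w\bigl[F(r)+X(k)-s-s'-F(s)-F(s')\bigr]=g(r)+c(r-s,r-s')-g(s)-g(s').
\end{equation}
We write $d=r-s$ and $d'=r-s'$ throughout. Then (\ref{F}) becomes
\begin{equation}\label{rec}
g(0)=w^2-wa,\qquad g(r)=\max\bigl[g(r-d)+g(r-d')-c(d,d')\bigr],
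\end{equation}
where $d\ge1$, $d'\in\{d,d+1\}$ and $d+d'\le r+1$. The number $a$ now enters only through $g(0)$. By induction, a sequence which starts at or above $g(0)$ and satisfies the recursion with ``$\ge$'' is an upper bound for $g$.

\begin{lemma}\label{equiv}
The following are equivalent.
\begin{description}
\item[(a)] $L\le a+\lambda(U-1)$ for every source, that is, $A(\lambda)\le a$.
\item[(b)] $L\le a+\lambda(G-1)$ for every source.
\item[(c)] $g(r)\le w(w-1)$ for all $r\ge0$.
\item[(d)] The sequence $g$ is bounded above.
\end{description}
\end{lemma}
\begin{proof}
Clearly (a) implies (b), and (c) implies (d). Since $g(r+1)\ge2g(r)-(w-1)^2$, a term larger than $(w-1)^2$ forces $g\to\infty$. Hence (d) implies (c).

Assume (b) and fix $N\ge0$. Expanding (\ref{F}) repeatedly along maximizing pairs gives $F(N)=C-\sum_{k=1}^N\mu_kX(k)$ with integers $C$ and $\mu_k\ge0$. Let $\T$ be a full binary tree with leaf depths $l_1\le\dots\le l_{N+2}$. Let $X_\T(k)=l_1+\dots+l_k$, and let $F_\T(r)$ be the total depth of the $r$ shallowest intermediate nodes. For $s'\in\{s-1,s\}$, the $s+s'+1$ shallowest nodes of $\T$ have total depth $s+s'+F_\T(s)+F_\T(s')$. Therefore
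\[
F_\T(r)+X_\T(k)\ge s+s'+F_\T(s)+F_\T(s')\qquad\text{if } r+k=s+s'+1 .
\]
The same expansion now gives $F_\T(N)\ge C-\sum_k\mu_kX_\T(k)$, and the case $r=k=N+1$ gives $X_\T(N+1)\ge2N+1+F_\T(N)$. With the non-increasing weights $v_i=1+\sum_{k\ge i}\mu_k$ we obtain
\[
\sum_{i\le N+1}v_il_i\ge2N+1+C
\]
for every such tree. Apply (b) to the source proportional to $(v_1,\dots,v_{N+1},\varepsilon)$ and let $\varepsilon\to0$. The result is $\sum_{i\le N+1}v_ix_i\ge2N+1+C$, that is, $X(N+1)\ge2N+1+F(N)$. By (\ref{id}) with $r=s=N+1$ and $s'=N$, this says that $g(N)\le w(w-1)$.

Finally assume (c). By the sibling property \cite{gal}, the nodes of a Huffman tree of $\P$ can be listed with probabilities $1=z_1\ge\dots\ge z_{2n-1}=p_n$ so that nodes $2r$ and $2r+1$ are siblings. The $r$-th intermediate node in the list then has probability $z_{2r}+z_{2r+1}$. Suppose that the first $\nu$ nodes consist of $r$ intermediate nodes and $k$ leaves. Put $s=\lfloor\nu/2\rfloor$, $s'=\lfloor(\nu-1)/2\rfloor$ and
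\[
S_\nu=F(r)+X(k)-s-s'-F(s)-F(s').
\]
Parents precede their children, so $s\le r$. If $s<r$, then $S_\nu\ge0$ by (\ref{F}). If $s=r$, then (\ref{id}) and (c) give $S_\nu\ge0$ for $s'=r-1$ and $S_\nu\ge1$ for $s'=r$. The last case occurs at $\nu=2n-1$. With $S_0=z_{2n}=0$ we get
\[
p_n\le\sum_\nu(z_\nu-z_{\nu+1})S_\nu=\sum_\nu z_\nu(S_\nu-S_{\nu-1})=\sum_kp_kx_k-\sum_{\nu\ge2}z_\nu .
\]
The terms in $F$ cancel, because $F(r)-F(r-1)$ is added with the weight of the $r$-th intermediate node and subtracted with the weights $z_{2r}$ and $z_{2r+1}$. The right side equals $a+\lambda(G-1)-L$. As $\lambda\le1$, (a) follows.
\end{proof}

Call a point $(u,\ell)$ with $u>1$ \emph{attainable} if some sequence of sources has $G\to u$ and $\liminf L\ge\ell$.

\begin{lemma}\label{dual}
For $u>1$,
\[
\Lambda(u)=\sup\{L(\P):G(\P)\le u\}=\min_{0<\lambda\le1}\bigl[A(\lambda)+\lambda(u-1)\bigr].
\]
In particular $\Lambda$ is concave, and $\Lambda(u)\ge\ell$ for every attainable point $(u,\ell)$.
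\end{lemma}
\begin{proof}
Denote the middle expression by $\Lambda_G(u)$. If we mix two ordered sources, padding the shorter one with zeros, then $G$ is averaged and $L$ is at least the average of the two Huffman lengths. So $\Lambda_G$ is concave. It is also unbounded, and $1\le\Lambda_G(u)\le u$. Hence at each $u>1$ it has a supporting line $a+\lambda(\,\cdot-1)$ with $0<\lambda\le1$. This line satisfies (b), and therefore (a), of Lemma \ref{equiv}. Thus
\[
\Lambda(u)\le A(\lambda)+\lambda(u-1)\le\Lambda_G(u)\le\Lambda(u),
\]
and the first of these inequalities holds for every slope. The last claim follows by continuity.
\end{proof}

\section{Nearly Anti-Uniform Sources}\label{secF}

The extremal AUH sources of \cite{mk} converge to the geometric distribution with ratio $t$. To go beyond them we put a dyadic head in front of this distribution. For $m\ge0$ consider the weights
\begin{equation}\label{Qm}
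\bigl(2^m,\ 2^{m-1},2^{m-1},\ \dots,\ 2,2,\ 1,1,\ t,t^2,t^3,\dots\bigr),
\end{equation}
read as $(1,t,t^2,\dots)$ when $m=0$. Their sum is $Z_m=3\cdot2^m-t^2$.

\begin{theorem}\label{golden}
For $m\ge0$ let
\[
u_m=\frac{10}{3}-\frac{2+(2m-\frac13)t^2}{Z_m},\qquad \ell_m=3-\frac{1+mt^2}{Z_m}.
\]
On $[1,10/3]$ the graph of $\Lambda$ is the polygon with vertices $(1,1)$, $(u_0,\ell_0)$, $(u_1,\ell_1),\dots$, together with its limit point $(10/3,3)$.
\end{theorem}

Here $u_0=\ell_0=t^{-2}$, and the next two vertices are about $(2.864,2.754)$ and $(3.041,2.848)$. We prepare the proof with one lemma for each direction.

\begin{lemma}\label{glow}
Each point $(u_m,\ell_m)$ is attainable.
\end{lemma}
\begin{proof}
Replace the weights after $t^N$ in (\ref{Qm}) by their sum $t^{N-1}$, reorder, and normalize. Huffman's algorithm first creates nodes of weights $t^{N-2},\dots,t,1$. It is then left with the dyadic head, one more weight $1$, and the weight $t=1-t^2$. For $j<m$, a list ending in $(2^j,2^j,2^j,2^j-t^2)$ produces the nodes $2^{j+1}-t^2$ and $2^{j+1}$. The final list $(2^m,2^m,2^m-t^2)$ produces $2^{m+1}-t^2$ and $Z_m$. Adding the intermediate nodes, and using $t^{-2}=3-t^2$, we find as $N\to\infty$ that
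\[
Z_mL\to t^{-2}+\sum_{j=1}^{m+1}(2^j-t^2)+\sum_{j=1}^m2^j+Z_m=9\cdot2^m-1-(m+3)t^2=Z_m\ell_m .
\]
Also $Z_mG$ tends to the first moment of (\ref{Qm}). This moment is $t^{-4}=8-3t^2$ for $m=0$. Passing to $m+1$ prepends $(2^{m+1},2^m)$ and so adds $2^{m+2}+2Z_m$. Hence the moment is $10\cdot2^m-2-(2m+3)t^2=Z_mu_m$.
\end{proof}

\begin{lemma}\label{gup}
For every source and every $m$, the point $(U,L)$ lies on or below the line through $(u_m,\ell_m)$ and $(u_{m+1},\ell_{m+1})$.
\end{lemma}
\begin{proof}
Define $\varepsilon$, $b$, $w$ and $a$ by
\[
\frac1\varepsilon=3m+\frac3t+2^{-m}t^2,\qquad b=2^{-m}t^2\varepsilon,\qquad w=2-\varepsilon,\qquad wa=3w-\frac73+\frac b3 .
\]
Note that $b<\varepsilon<1/5$. The equation $\ell_j=a+\lambda(u_j-1)$ reduces to $\varepsilon(1+jt^2)-t^2/3=Z_jb/3$, which holds for $j=m$ and $j=m+1$. By Lemma \ref{equiv} it remains to bound $g$.

Put $\eta=1-\varepsilon$. The sequence $g+\eta\varepsilon$ starts at $(1-b)/3$ and satisfies (\ref{rec}) with the costs $c+\eta\varepsilon$. These costs are $0$, $\varepsilon$ and $2\varepsilon$ for $(d,d')=(1,2)$, $(2,2)$ and $(2,3)$. The cost is $\eta$ for $(1,1)$, and it is larger for all other pairs. We construct a bounded sequence $h$ with the same start which satisfies this recursion with ``$\ge$''.

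Let $h(0)=(1-b)/3$, and write $O_i=h(2i-1)$ and $E_i=h(2i)$ for $i\ge1$. Define
\[
E_i=\begin{cases}\varepsilon-2^{i-1}b,& i\le m+1,\\ \varepsilon\,t^{2(i-m)-1},& i\ge m+1,\end{cases}
\qquad O_1=\varepsilon-\frac{1+2b}{3},\qquad O_{i+1}=O_i+E_i .
\]
The two formulas for $E_{m+1}$ agree. The definition of $\varepsilon$ gives
\[
O_{m+1}=(m+1-t^2)\varepsilon+\frac{b-1}{3}=-\varepsilon ,
\]
and then $O_i=-\varepsilon t^{2(i-m-1)}$ for $i\ge m+1$. Consequently, for all $i\ge1$,
\[
0<E_i<\varepsilon,\qquad -\tfrac13<O_i<O_{i+1}<0,\qquad E_{i+1}=2E_i+\max(O_i,-\varepsilon).
\]
We have $h(1)=2h(0)-\eta$ and $h(2)=h(1)+h(0)>2h(1)-\eta$, which settles $r\le2$. For $r\ge3$ the term $h(0)$ does not occur. The pairs of cost at least $\eta$ are then harmless, since $h(r)+\eta>7/15>2\varepsilon$. The other three pairs require
\begin{align*}
O_{i+1}&\ge E_i+O_i, & O_{i+1}+\varepsilon&\ge2O_i, & O_{i+1}+2\varepsilon&\ge O_i+E_{i-1}\quad(i\ge2),\\
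E_{i+1}&\ge O_{i+1}+E_i, & E_{i+1}+\varepsilon&\ge2E_i, & E_{i+1}+2\varepsilon&\ge E_i+O_i .
\end{align*}
All six inequalities follow from the relations above. Thus $g+\eta\varepsilon\le h$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{golden}]
The $u_m$ increase to $10/3$, since $Z_m$ more than doubles at each step while $2+(2m-\frac13)t^2$ does not. By Lemmas \ref{dual} and \ref{glow} and the bound $\Lambda\ge1$, the graph of $\Lambda$ is on or above the polygon. It is on or below the first side because $L\le U$, and on or below the other sides by Lemma \ref{gup}. The value at $10/3$ follows by continuity.
\end{proof}

\begin{corollary}
Inequality (\ref{stab}) holds for every source, and it becomes false if either constant is decreased.
\end{corollary}
\begin{proof}
For $m=0$ we have $w-1=(1+\sqrt5)/4$, and Lemma \ref{gup} reads $wL-U\le(w-1)t^{-2}$. This is (\ref{stab}). By Theorem \ref{golden} it is tight at $(u_0,\ell_0)$ and at $(u_1,\ell_1)$, where $u_1>\ell_1$.
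\end{proof}

\section{Staircase Sources}\label{secS}

For small slopes the answer has a different form. Let $\psi$ be the convex function which equals $2^{-x}$ at the integers and is linear between consecutive integers. For $0<\lambda\le1$ define $\alpha(\lambda)$ by
\begin{equation}\label{kraft}
\sum_{i=1}^\infty\psi\bigl(\alpha(\lambda)+\lambda(i-1)\bigr)=1 .
\end{equation}
Then $\alpha(\lambda)\ge\alpha(1)=1$. In this section we take $a=\alpha(\lambda)$. A \emph{staircase of slope $\lambda$} is a distribution on the positive integers with $p_i$ proportional to $2^{-k_i}$, where the $k_i$ are integers and $k_i\le x_i\le k_i+1$. It is non-increasing, and it is unique unless some $x_i$ is an integer.

\begin{theorem}\label{stair}
If $0<\lambda\le1/3$, then $A(\lambda)=\alpha(\lambda)$, and $\Lambda(u)=\alpha(\lambda)+\lambda(u-1)$ whenever $u$ is the mean of a staircase of slope $\lambda$. For all $u\ge51/11$,
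\begin{equation}\label{formula}
\Lambda(u)=\min_{0<\lambda\le1/3}\bigl[\alpha(\lambda)+\lambda(u-1)\bigr].
\end{equation}
\end{theorem}

Again we need two lemmas. The first is valid for every slope. It uses the linear relaxation of the Kraft inequality which is familiar from the coin collector's formulation of Huffman coding \cite{lh}.

\begin{lemma}\label{slow}
If $u$ is the mean of a staircase of slope $\lambda$, then $(u,\alpha(\lambda)+\lambda(u-1))$ is attainable. In particular $A(\lambda)\ge\alpha(\lambda)$.
\end{lemma}
\begin{proof}
Truncate the staircase to its first $n$ symbols, and let $l_i$ be the Huffman lengths. By convexity $2^{-l_i}\ge\psi(x_i)-2^{-k_i-1}(l_i-x_i)$. The Kraft inequality gives
\[
\sum_{i\le n}2^{-k_i-1}(l_i-x_i)\ge\sum_{i\le n}\psi(x_i)-1 .
\]
The right side tends to $0$, so $\liminf L\ge\sum_ip_ix_i=\alpha(\lambda)+\lambda(u-1)$.
\end{proof}

The main point is that this relaxation loses nothing when $w\ge3$. We show this by bounding $g$ with a periodic function. Let $\|y\|$ be the distance from $y$ to the nearest integer, let $\eta=w-\lfloor w\rfloor$, and put
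\[
\kappa(y)=\sum_{k\ge0}2^{-k-2}\|y-(k-1)w\|^2,\qquad \Phi(y)=\kappa(y)-\frac{y^2}{2},
\]
\[
\Delta(y)=\frac{y^2-\|y\|^2}{2}=\max_{k\in\Z}\Bigl(ky-\frac{k^2}{2}\Bigr)\ \ge\ \max\Bigl(0,|y|-\frac12\Bigr).
\]
The last inequality is an equality for $|y|\le3/2$. The function $\kappa$ has period $1$, is Lipschitz with constant $1/2$, and satisfies $\kappa(y-w)=2\kappa(y)-\|y+w\|^2/2$. It follows that for all real $y$ and all integers $d,d'$,
\begin{align}
\Phi(y-1)&=\Phi(y)+y-\tfrac12,\label{P1}\\
\Phi(y-d)+\Phi(y-d')-c(d,d')&=\Phi(y-w)-\Delta(y+w-d-d').\label{P2}
\end{align}
Moreover $\|y-(k-1)w\|\le|y-1-(k-1)\eta|$, and under the weights $2^{-k-1}$ the variable $k-1$ has mean $0$ and variance $2$. Hence $\kappa(y)\le(y-1)^2/2+\eta^2$, that is,
\begin{equation}\label{P3}
\Phi(y)\le\eta^2+\tfrac12-y .
\end{equation}

\begin{lemma}\label{super}
Let $w\ge3$, let $M=\max\Phi$, and let
\[
\Gamma(y)=\max\Bigl\{M-1,\ \max_{j\in\Z}\Phi(y-jw)\Bigr\}.
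\]
Then $\Gamma(y-d)+\Gamma(y-d')-c(d,d')\le\Gamma(y)$ for all real $y$, all integers $d$, and $d'\in\{d,d+1\}$.
\end{lemma}
\begin{proof}
The function $\Gamma$ has period $w$. It is the pointwise maximum of the functions $f(y)=\Phi(y-\beta)-\gamma$, where either $\gamma=0$ and $\beta\in w\Z$, or $\gamma=1$ and $\beta$ is arbitrary. Denote the left side of the claim by $V$. If $d'=d$, choose $f$ attaining the maximum at $y-d$. Then (\ref{P2}) gives $V\le f(y-w)\le\Gamma(y)$.

Let $d'=d+1$. Choose $(\beta_1,\gamma_1)$ attaining the maximum at $y-d-1$ and $(\beta_2,\gamma_2)$ attaining it at $y-d$. Call the two functions $f_1,f_2$, and put $\delta=\beta_2-\beta_1$ and $v=y+w-d-d'$. By (\ref{P1}) and then (\ref{P2}),
\begin{align*}
V&=\frac\delta2+\frac12\sum_{i=1}^2\bigl[f_i(y-d)+f_i(y-d')-c(d,d')\bigr]\\
&\le\Gamma(y)+\frac12\bigl[\delta-\gamma_1-\gamma_2-\Delta(v-\beta_1)-\Delta(v-\beta_2)\bigr].
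\end{align*}
There are two cases.
\begin{description}
\item[(i)] $\delta\le0$ or $\gamma_1+\gamma_2\ge1$. The two values of $\Delta$ add up to at least $\max(0,\delta-1)$, so the last bracket is not positive.
\item[(ii)] $\delta>0$ and $\gamma_1=\gamma_2=0$. Now $\delta\ge w$. With $z=y-d-\beta_1$ we have $V=\Phi(z-1)+\Phi(z-\delta)-c(d,d+1)$. Use (\ref{P3}) for the first term, (\ref{P1}) for the second, and $c(d,d+1)\ge-\eta(1-\eta)$ for the third. This gives
\begin{align*}
V&\le\bigl(\eta^2+\tfrac32-z\bigr)+\bigl(M+z-\delta+\tfrac12\bigr)+\eta(1-\eta)\\
&\le M+2-\lfloor w\rfloor\le M-1\le\Gamma(y).\qedhere
\end{align*}
\end{description}
\end{proof}

\begin{proof}[Proof of Theorem \ref{stair}]
We first connect $\Phi$ with (\ref{kraft}). This step is valid for every $\lambda$. Put
\[
Y_j=\max_{k\ge0}\,[jk-X(k)]=\sum_i\max(j-x_i,0),
\]
and define $W_0=0$, $W_{j+1}=2W_j+j+1-Y_{j+1}$ and $F_j(r)=jr-W_j$. For $k=s+s'+1-r\ge0$ these definitions give
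\begin{equation}\label{lines}
s+s'+F_j(s)+F_j(s')-X(k)\le F_{j+1}(r).
\end{equation}
Let $J=\lfloor a\rfloor\ge1$. Since $Y_j=0$ for $j\le J$, equality holds in (\ref{lines}) when $k=0$ and $j<J$.

Substituting $F_j$ for $F$ in (\ref{g}) produces the parabola $\kappa_j-(r-\tau_j)^2/2$, where
\[
\tau_j=w(j+2-a)-\tfrac12,\qquad \kappa_j=\tfrac12\tau_j^2-wW_j+w^2-wa .
\]
For $j\ge J$ we have $\tau_{j-1}>-1/2$, and so
\[
wY_{j+1}=\max_{k\ge0}\Bigl[k(\tau_{j-1}+1)-\frac{k^2}{2}\Bigr]=\Delta(\tau_{j-1}+1).
\]
The recursion for $W_j$ then becomes $\kappa_{j+1}=2\kappa_j-\|\tau_{j-1}\|^2/2$. Next, $\sum_{j\ge1}2^{-j}\max(j-x,0)=2\psi(x)$ for $x\ge0$. Therefore (\ref{kraft}) gives
\[
\lim_{j\to\infty}2^{-j}W_j=\sum_{j\ge1}2^{-j}(j-Y_j)=2-2\sum_i\psi(x_i)=0 .
\]
Hence $2^{-j}\kappa_j\to0$, and $\kappa_j=\sum_{k\ge0}2^{-k-2}\|\tau_{j+k-1}\|^2$ for $j\ge J$. In other words,
\begin{equation}\label{parab}
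g(r)-\Phi(r-\tau_j)=w\,[F(r)-F_j(r)]\qquad(j\ge J,\ r\ge0).
\end{equation}

Now let $w\ge3$. Put $r_0=2^J-1$ and $F^*=\max_{0\le j\le J}F_j$. For $j\le J$ we have $W_j=2^{j+1}-j-2$. Thus $F^*=F_j$ on $[2^j-1,2^{j+1}-1]$ for $j<J$, and $F^*=F_J$ on $[r_0,\infty)$. We prove by induction on $r$ that
\[
F(r)\le F^*(r)\quad(r\le r_0),\qquad g(r)\le\Gamma(r-\tau_0)\quad(r\ge r_0).
\]
This holds at $r=0$. For $r\ge1$ take a maximizing pair in (\ref{F}).
\begin{description}
\item[(i)] $s\le r_0$. Then $s$ and $s'$ lie in one interval $[2^j-1,2^{j+1}-1]$ with $j<J$, and (\ref{lines}) gives $F(r)\le F_{j+1}(r)\le F^*(r)$. If $r\ge r_0$, then (\ref{parab}) turns this into $g(r)\le\Phi(r-\tau_J)\le\Gamma(r-\tau_0)$.
\item[(ii)] $s>r_0$. Then $s'\ge r_0$, and Lemma \ref{super} applies.
\end{description}
So $g$ is bounded above, and $A(\lambda)\le\alpha(\lambda)$ by Lemma \ref{equiv}. Together with Lemma \ref{slow}, this proves the first two claims.

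Finally $\alpha(1/3)=7/3$, so for this slope $x_i=2+i/3$. Take $k_3=2$ and $k_i=\lfloor x_i\rfloor$ otherwise. The staircase is proportional to $(2,2,2,1,1,\frac12,\frac12,\frac12,\frac14,\frac14,\frac14,\dots)$ and has mean $51/11$. Thus $\Lambda$ has a supporting line of slope $1/3$ at $51/11$. By concavity the supporting slopes further right are at most $1/3$, and (\ref{formula}) follows from Lemma \ref{dual}.
\end{proof}

\begin{corollary}\label{asym}
For $2^k\le u\le2^{k+1}$ let $\Lambda_0(u)=k+2-2^k/u+u/2^{k+1}$. Then
\[
\Lambda_0(u-1)\le\Lambda(u)\le\Lambda_0(u)\qquad(u\ge51/11).
\]
\end{corollary}
\begin{proof}
Let $\Psi(b)=\int_b^\infty\psi$ and write $\lambda=\Psi(b)$. Comparing (\ref{kraft}) with an integral gives $b\le\alpha(\lambda)\le b+\lambda$. Hence
\[
b+(u-1)\Psi(b)\le\alpha(\lambda)+\lambda(u-1)\le b+u\Psi(b).
\]
The right side is smallest when $\psi(b)=1/u$. With $z=2^k/u$ this means $b=k+2-2z$ and $\Psi(b)=2^{-k}(z^2+\frac12)$, so the minimum is $\Lambda_0(u)$. At this point $\lambda\le3/(2u)<1/3$. In the same way the left side is at least $\Lambda_0(u-1)$. Now apply (\ref{formula}).
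\end{proof}

\noindent\emph{Remark.} By Corollary \ref{asym}, $\Lambda(u)-\log u$ has no limit. Its lower and upper limits are about $1.496$ and $1.504$. A geometric source with mean $u$ has entropy $\log u+\log e+o(1)$, and the redundancy of its optimal code is at most $0.033+o(1)$ \cite{gvv}. Its average length is therefore at most $\log u+1.476+o(1)$, so it is not extremal even asymptotically.

\begin{corollary}
On $(51/11,\infty)$ the function $\Lambda$ is continuously differentiable, and almost every point has a neighborhood on which $\Lambda$ is linear. Thus $\Lambda'$, which is positive and tends to $0$, is a continuous singular function.
\end{corollary}
\begin{proof}
Suppose that the supporting slopes at $u$ fill a non-degenerate interval. A supporting line whose slope $\lambda$ is interior to this interval touches the graph only at $u$. So every staircase of slope $\lambda$ has mean $u$, and $x_i=\Lambda(u)+\lambda(i-u)$. For a large $i>u$ we can choose such a $\lambda$ making $x_i$ an integer. The two choices of $k_i$ cannot both give mean $u$, a contradiction. Being concave, $\Lambda$ is therefore continuously differentiable.

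Next let $I=[\lambda_0,1/3]$ with $\lambda_0>0$, and let $u(\lambda)$ be the mean of the staircase with $k_i=\lfloor x_i\rfloor$. On $I$ each $x_i$ is $O(i)$, and it is convex in $\lambda$ because $A$ is. So $k_i$ changes at $O(i)$ points, and $(k_1,\dots,k_n)$ takes $O(n^2)$ values on $I$. This vector determines $u(\lambda)$ to within $O(n2^{-\lambda_0n})$. Hence the set $u(I)$ has measure zero. If $u\notin u(I)$ and $\Lambda'(u)=\lambda\in I$, then $\Lambda$ is linear between $u$ and $u(\lambda)$. The maximal linear pieces have only countably many endpoints, and $\lambda_0$ is arbitrary.
\end{proof}

\section{The Intermediate Range}\label{secI}

The slopes of the polygon in Theorem \ref{golden} tend to $1/2$. So for $10/3<u<51/11$ the supporting slopes lie in $[1/3,1/2]$. Here we use (\ref{rec}) directly. Each $g(r)$ is a continuous, strictly decreasing, piecewise linear function of $a$. Let $A_N(\lambda)$ be the least $a$ for which $g(0),\dots,g(N)$ are all at most $w(w-1)$.

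\begin{theorem}\label{approx}
For $0<\lambda\le1$ and $N\ge0$,
\[
A_N(\lambda)\le A(\lambda)\le A_N(\lambda)+4w\,e^{-N/(4w)} .
\]
In particular, for $10/3<u<51/11$,
\[
0\le\Lambda(u)-\inf_{1/3\le\lambda\le1/2}\bigl[A_N(\lambda)+\lambda(u-1)\bigr]\le12e^{-N/12}.
\]
\end{theorem}
\begin{proof}
The lower bound follows from Lemma \ref{equiv}. For the upper bound, compute $g$ with $a=A_N(\lambda)$ and put
\[
K=3w^2+\tfrac14,\qquad\theta_r=\min\bigl(1,e^{(r-N)/(4w)}\bigr),\qquad h(r)=g(r)-\theta_r\,(g(r)+K).
\]
For an admissible pair, with $c=c(d,d')$, we have
\begin{align*}
h(r)+c-h(s)-h(s')={}&(1-\theta_r)\bigl[g(r)+c-g(s)-g(s')\bigr]+\theta_r(K+c)\\
&-(\theta_r-\theta_s)(g(s)+K)-(\theta_r-\theta_{s'})(g(s')+K).
\end{align*}
The first term is non-negative. Also $K+c\ge3w^2+(w-\frac{d+d'}{2})^2\ge w(d+d')$. If $s\ge N$, then $\theta_r=\theta_s$. Otherwise $g(s)+K\le4w^2$ and $0\le\theta_r-\theta_s\le\theta_rd/(4w)$. The same holds for $s'$, so the two subtracted terms total at most $\theta_rw(d+d')$. Thus $h$ satisfies the recursion with ``$\ge$''. It is constant from $r=N$ on, and $h(0)\ge w^2-w(a+4w\theta_0)$. Lemma \ref{equiv} gives $A(\lambda)\le a+4w\theta_0$. The second claim now follows from Lemma \ref{dual}.
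\end{proof}

One might hope that the equality $A=\alpha$ continues past $\lambda=1/3$. It fails immediately, so the threshold in Theorem \ref{stair} is the best possible.

\begin{theorem}\label{sharp}
If $1/3<\lambda\le3/8$, then $A(\lambda)>\alpha(\lambda)$.
\end{theorem}
\begin{proof}
Write $w=3-\varepsilon$ with $0<\varepsilon\le1/3$, and take $a=\alpha(\lambda)$. By Lemma \ref{equiv} it is enough to show that $g$ is unbounded. We keep the notation of (\ref{parab}). For $j\ge J$ and $z=r-\tau_j$, define the \emph{excess} $D_j(z)=g(r)-\Phi(z)$. By (\ref{rec}) and (\ref{P2}), every pair admissible for $r=y+\tau_{j+1}$ gives
\begin{equation}\label{exc}
D_{j+1}(y)\ge D_j(y+w-d)+D_j(y+w-d')-\Delta(y+2w-d-d').
\end{equation}

We first check that $D_j(z)\ge0$ for $z\ge-2$. Using the pair with $s+s'=r-1$ in (\ref{F}) gives $F\ge0=F_0$, and then $F\ge F_j$ for $j\le J$ by the equality case of (\ref{lines}). This settles $j=J$. For the step from $j$ to $j+1$, let $y\ge-2$ and choose the pair with $|y+2w-d-d'|\le1/2$. It is admissible, since $2<d+d'\le r-\tau_{j-1}+1/2<r+1$. Also $y+w-d'\ge y/2-3/4\ge-2$, so (\ref{exc}) gives $D_{j+1}(y)\ge0$.

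For large $j$ and bounded $z$, the pairs $(2,3)$ and $(3,3)$ are admissible and give
\begin{align}
D_{j+1}(z+\varepsilon)&\ge D_j(z)+D_j(z+1)-\Delta(z+1-\varepsilon),\label{e1}\\
D_{j+1}(z+\varepsilon)&\ge2D_j(z)-\Delta(z-\varepsilon).\label{e2}
\end{align}
The set $\Z-\tau_j$ moves by $\varepsilon$ at each step. So for arbitrarily large $j$ it contains a point $z=-\frac32+\varepsilon-v$ with $2\varepsilon<v\le3\varepsilon\le1$. From $D_{j-1}(z+w)\ge0$ and the Lipschitz bound on $\kappa$,
\[
D_j(z)\ge\Phi(z+w)-\Phi(z)\ge w\Bigl(v-\frac\varepsilon2\Bigr)-\frac\varepsilon2 .
\]
Three applications of (\ref{e1}) lose at most $v$, $v-\varepsilon$ and $v-2\varepsilon$. They leave
\[
D_{j+3}(z+3\varepsilon)\ge\varepsilon\Bigl(1-v+\frac\varepsilon2\Bigr)>0,\qquad z+3\varepsilon\in\bigl[-\tfrac32+\varepsilon,-\tfrac32+2\varepsilon\bigr).
\]
From here (\ref{e1}) carries the excess without loss until it enters $I=[-\frac12+\varepsilon,\frac12+\varepsilon)$. At a point $z\in I$ with $z<\frac12$, (\ref{e2}) doubles the excess and moves it to $z+\varepsilon\in I$. At a point $z\in I$ with $z\ge\frac12$, (\ref{e1}) applied at $z-1$ moves it without loss to $z-1+\varepsilon$, which is in $I$ and below $\frac12$. So the excess doubles at least once in every two steps. Since $\Phi$ is bounded on $I$, the sequence $g$ is unbounded.
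\end{proof}

\section{Conclusion}\label{con}

We have extended the bound $(3+\sqrt5)/2$ for AUH sources to a tight bound on the Huffman length of an arbitrary finite source, in terms of the average length $u$ of the anti-uniform code. For $(3+\sqrt5)/2\le u\le10/3$ the bound is approached by mixtures of sources with a dyadic head and a golden ratio tail, and for $u\ge51/11$ it is governed by staircase sources. Between these ranges we have an exponentially convergent approximation but no closed formula. The bounds are tight over all alphabet sizes taken together; their refinement for a fixed alphabet size is not treated here.

\end{document}
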